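\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage[margin=2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PSL}{\mathrm{PSL}}

\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\begin{document}
\title{A Gap in the Entropies of Matroids with Short Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Gadouleau proved that the entropies of closure operators are dense above $1$, and suggested looking for families whose entropies have gaps. We show that density fails for matroids with lines of bounded size. For every $k \ge 3$ there is $c_k>0$ such that every matroid of rank at least $3$ with at most $k$ points on each line has entropy at least $2+c_k$, whatever its number of elements. Hence no matroid with at most $k$ points on each line has entropy in $(2,2+c_k)$. The coding functions are linear and exist over every finite field. They come from finite covers of a negatively curved complex, by way of Wise's quasiconvex hierarchy theorem. As a consequence, the exponent of uniform set systems with intersection sizes in $\{0,1,k\}$ never lies in $(2,2+c_k)$, whatever the size of the sets. Finally, we prove that for linear coding functions over a fixed finite field, the gap disappears when the lines are unbounded.
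\end{abstract}

AMS 2020 Subject classification: 94A17, 05B35, 05D05, 20F67.

\section{Introduction}

Problems in network coding and secret sharing often ask for a collection of symbols which obey prescribed functional dependencies while carrying as much information as possible. The dependencies form a closure operator \cite{Gad13}, and the amount of information that can be carried is its entropy \cite{GadE}. The same quantity governs a classical problem of extremal set theory: Kupavskii and Terekhov \cite{KT26} showed that it gives the growth exponent of set systems with a prescribed intersection structure.

Gadouleau \cite{GadE} proved that, for every $r \ge 2$, every rational number in $(1,r]$ is the entropy of a closure operator of rank $r$. He also raised the question of finding families of closure operators whose entropies leave gaps. The two main families in his paper are the closures of digraphs and the matroids. Within the first, he later found gaps for undirected graphs \cite{Gad18}. Here we consider the second. A matroid of rank at most $2$ has entropy equal to its rank, and any other matroid has entropy at least $2$. The entropy can be smaller than the rank, already in rank $3$, because some matroids are not almost entropic \cite{KT26, Yas25}. The first question is therefore how close to $2$ the entropy of a matroid of rank at least $3$ can be.

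The closest earlier results concern Steiner systems, and are stated in terms of set systems. R\"odl and Tengan \cite{RT06} proved that a Steiner system $S(t,k,n)$ yields an exponent strictly greater than $t$. Shimizu and Tokushige \cite{ST26} recently obtained an explicit exponent from generic intersections of subspaces. To the best of our knowledge, no lower bound on the excess over $t$ that is independent of the number $n$ of points was known, even for Steiner triple systems. A count of parameters suggests that there should be none: a triple system imposes about $n^2/6$ dependencies on only $n$ symbols, and in general it has no algebraic structure to make them redundant.

We prove that, for $t=2$, there is such a bound. Every matroid of rank at least $3$ with at most $k$ points on each line has entropy at least $2+c_k$, where $c_k>0$ only depends on $k$. In particular, the entropies of all Steiner triple systems on more than three points exceed $2$ by an absolute constant. Thus the density theorem of \cite{GadE} cannot be extended to these matroids, even if it is restricted to values above $2$. In the proof, each line receives a copy of one finite graph, which only depends on $k$. The cones over these copies are glued into a negatively curved complex, and the coding function is built from finite covers of such complexes. The covers exist by a theorem of Wise \cite{Wis21}. Their degrees grow with the matroid, but this only affects the size of the alphabet.

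Section \ref{sec:prelim} recalls the definitions and states the results that we need from geometric group theory. The gap is established in Section \ref{sec:gap} and applied to set systems in Section \ref{sec:sets}. Section \ref{sec:long} shows that the bound on the lines cannot be removed for linear coding functions over a fixed field.

\section{Preliminaries} \label{sec:prelim}

\subsection{Matroids and their entropy}

Let $V$ be a set of $n$ elements. A closure operator on $V$ is an extensive, isotone and idempotent map $\cl : 2^V \to 2^V$. Its rank $r$ is the least size of a set whose closure is $V$. It is a {\em matroid} if $u \in \cl(X \cup \{v\}) \setminus \cl(X)$ always implies $v \in \cl(X \cup \{u\})$. The {\em points} and {\em lines} of a matroid are its closed sets of rank $1$ and $2$, respectively. It is {\em simple} if the empty set and all singletons are closed. In a simple matroid, any two distinct elements lie on exactly one line. For instance, the blocks of a Steiner system $S(2,k,n)$ with $n>k$ are the lines of a simple matroid of rank $3$.

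\begin{definition}[\cite{Gad13, GadE}]
Let $A$ be a finite set with $|A| \ge 2$. A {\em coding function} for $\cl$ over $A$ assigns to each $v \in V$ a partition $f_v$ of $A^r$ with at most $|A|$ parts, in such a way that $f_X = f_{\cl(X)}$ for every $X \subseteq V$. Here $f_X$ is the common refinement of the $f_v$ with $v \in X$. The entropy of $f$ is the entropy, in base $|A|$, of the part of $f_V$ containing a uniformly random element of $A^r$. The {\em entropy} $H(\cl)$ is the supremum of this quantity over all $A$ and $f$.
\end{definition}

Let $\F$ be a finite field. A coding function is {\em $\F$-linear} if $A = \F^a$ and each $f_v$ consists of the cosets of a subspace of $A^r$. These subspaces have codimension at most $a$, and the entropy is the codimension of their intersection divided by $a$. We write $H_\F(\cl)$ for the supremum over $\F$-linear coding functions, so that
$$
	H_\F(\cl) \le H(\cl) \le r.
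$$
We shall use three elementary remarks.
\begin{enumerate}
	\item A coding function which is linear over a finite extension of $\F$ is $\F$-linear.

	\item A coding function for the simplification of a matroid extends to the matroid, with the same entropy. Parallel elements receive the same partition, and loops receive the partition with one part.

	\item A matroid of rank $r \le 2$ is representable over all large finite fields, hence $H_\F(\cl) = H(\cl) = r$.
\end{enumerate}

\subsection{Negatively curved complexes}

Let $Z$ be a finite connected simplicial complex of dimension at most $2$, in which each edge has a length and each triangle is a geodesic triangle of the hyperbolic plane with these side lengths. The {\em link} of a vertex $x$ is the metric graph with a vertex for each edge at $x$ and an edge for each triangle at $x$. The length of that edge is the angle of the triangle at $x$.

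\begin{definition}
The complex $Z$ is {\em negatively curved} if every cycle in every link has length at least $2\pi$. A subgraph $Y$ of the $1$-skeleton is {\em straight} if any two distinct edges of $Y$ with a common vertex $x$ are at distance at least $\pi$ (possibly infinite) in the link of $x$.
\end{definition}

Both properties persist when $Z$ is replaced by a connected subcomplex (containing $Y$), since the links are then replaced by subgraphs.

\begin{proposition}[see \cite{BH99}] \label{prop:cat}
If $Z$ is negatively curved, then $\pi_1(Z)$ is a hyperbolic group. If moreover $Y$ is connected and straight, then $\pi_1(Y) \to \pi_1(Z)$ is injective and its image is quasiconvex.
\end{proposition}

Indeed, the universal cover of $Z$ is $\mathrm{CAT}(-1)$ by the link condition and the Cartan--Hadamard theorem \cite[II.5.6, II.4.1]{BH99}. A non-backtracking path in $Y$ is a local geodesic, so it lifts to a geodesic \cite[II.1.4]{BH99}. The universal cover of $Y$ thus embeds as a convex tree.

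The next theorem is our only deep tool. The definition of a virtually special group is not needed here. We only use that the trivial group is virtually special, and that virtually special groups are residually finite \cite{HW08}.

\begin{theorem}[Wise {\cite[Theorem 13.3]{Wis21}}] \label{th:wise}
Let $G$ be a hyperbolic group which is the fundamental group of a finite graph of groups. If the edge groups are quasiconvex in $G$ and the vertex groups are virtually special, then $G$ is virtually special.
\end{theorem}

This formulation also follows from \cite[Theorems A and D]{GM}, applied to the Bass--Serre tree.

\section{A gap above two} \label{sec:gap}

Our main result is a lower bound which does not depend on the number of elements.

\begin{theorem} \label{th:gap}
For every $k \ge 3$ there is $c_k>0$ with the following property. For every finite field $\F$, every matroid of rank at least $3$ with at most $k$ points on each line has an $\F$-linear coding function of entropy at least $2+c_k$. One may take $c_k = 2^{-k^{C}}$ for an absolute constant $C$.
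\end{theorem}

\begin{corollary}
If $\cl$ is a matroid with at most $k$ points on each line, then neither $H(\cl)$ nor any $H_\F(\cl)$ belongs to $(2,2+c_k)$. This holds in particular for all matroids with no $U_{2,k+1}$-minor.
\end{corollary}

The rest of this section proves Theorem \ref{th:gap}. By the remarks in Section \ref{sec:prelim}, we may assume that $\cl$ is a simple matroid of rank $r \ge 3$ on $n$ elements and that $|\F| > n^2$.

\subsection{Intersection models}

We first reduce the problem to one in which the dimension of the ambient space plays no role.

\begin{definition}
An {\em intersection model} of $\cl$ consists of subspaces $W_v$ and $W_L$ of a finite-dimensional $\F$-vector space, one for each $v \in V$ and one for each line $L$, such that
\begin{enumerate}
	\item[(M1)] $W_u \cap W_v = W_L$ whenever $u$ and $v$ are distinct elements of $L$;

	\item[(M2)] $W_L \cap W_{L'} = 0$ whenever $L$ and $L'$ are distinct lines with a common element.
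\end{enumerate}
\end{definition}

A direct sum of intersection models is an intersection model. A model yields a coding function by the standard device of a generic projection.

\begin{lemma} \label{lem:model}
Suppose that $\cl$ has an intersection model with $\dim W_v \le w$ for all $v$ and $\dim W_L \ge \ell > 0$ for all $L$. Then $\cl$ has an $\F$-linear coding function of entropy at least $2 + \ell/w$.
\end{lemma}

\begin{proof}
We may assume that $w = \max_v \dim W_v$ and $\ell = \min_L \dim W_L$. Each element lies on at least two lines, so $w \ge 2\ell$ by (M2). After enlarging the ambient space and adding to each $W_v$ a new direct summand of its own, we have $\dim W_v = w$ for all $v$. Each sum $W_u + W_v$ then has dimension at most $d := 2w - \ell$, with equality for some pair.

If the ambient space has dimension greater than $d$, then it is not the union of these sums, because $|\F| > n^2$. Take the quotient by a vector outside all of them. The quotient map is injective on each $W_u + W_v$, so it preserves (M1) and the dimensions of the $W_v$ and $W_L$. It also preserves (M2), since $W_L$ and $W_{L'}$ lie in $W_v$ for $v \in L \cap L'$. Repeating this step, we reach an ambient space of dimension $d$, in which each $W_v$ has codimension $a := w - \ell$.

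If $X$ has rank $2$, then $\bigcap_{v \in X} W_v = W_{\cl(X)}$ by (M1). If $X$ has rank at least $3$, then it contains three non-collinear elements, and the intersection is zero by (M1) and (M2). Sets of rank at most $1$ are closed. In all cases the intersection is the same for $X$ as for $\cl(X)$. Since three of the $W_v$ have zero intersection, $d \le 3a \le ra$. We can therefore pull the $W_v$ back along a linear surjection from $(\F^a)^r$ onto the ambient space. This gives a coding function of entropy $d/a = 2 + \ell/(w-\ell)$.
\end{proof}

The obvious model has independent one-dimensional spaces $W_L$ and $W_v = \bigoplus_{L \ni v} W_L$. For a Steiner triple system it only gives $\ell/w = 2/(n-1)$. We need all the $W_L$ through $v$ to fit inside a space whose dimension is a bounded multiple of theirs.

\subsection{The template}

Consider the complete bipartite graph $K_{3,k}$, and label the $k$ vertices of its second side by the colours $1, \ldots, k$. In a covering graph $\Theta$ of $K_{3,k}$, we call the vertices above the first side {\em sites} and the others {\em hubs}. Each hub inherits a colour and is adjacent to three sites. Each site is adjacent to exactly one hub of each colour. For a set $I$ of colours, $\Theta_I$ denotes the subgraph induced by all the sites and by the hubs with colours in $I$.

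\begin{lemma} \label{lem:template}
For every $k \ge 3$ there is a covering graph $\Theta$ of $K_{3,k}$, with $m \le 2^{k^{O(1)}}$ sites, such that
\begin{enumerate}
	\item[(T1)] $\Theta$ has girth at least $16$;

	\item[(T2)] $\Theta_I$ is connected for every set $I$ of two colours;

	\item[(T3)] every set $U$ of at least two sites has a partition into nonempty sets $U_0$ and $U_1$ for which the hubs having neighbours in both $U_0$ and $U_1$ are pairwise at distance at least $8$ in $\Theta$.
\end{enumerate}
\end{lemma}

The first step of the proof follows Margulis \cite{Mar82}. The second adapts the use of double covers to create walls in a graph, which is due to Wise (see \cite{Wis21, AO15}). The additional difficulty is to retain (T2).

\medskip

\begin{proof}
{\em Step 1: a cover satisfying (T1) and (T2).} Let $\Pi$ be the fundamental group of $K_{3,k}$, based at a site. A spanning tree gives a free basis of $\Pi$ with $2k-2$ elements. The matrices
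$$
	\alpha = \begin{pmatrix} 1 & 2 \\ 0 & 1 \end{pmatrix}, \qquad
	\beta = \begin{pmatrix} 1 & 0 \\ 2 & 1 \end{pmatrix}
$$
freely generate a subgroup of $\PSL_2(\mathbb{Z})$. Hence sending the basis to the matrices $\beta^j \alpha \beta^{-j}$, $0 \le j < 2k-2$, embeds $\Pi$ in $\PSL_2(\mathbb{Z})$. These matrices and their inverses have entries $O(k^2)$. Therefore, for every constant $b$ there is a constant $b'$ such that, for all primes $p \ge k^{b'}$, every nontrivial element of $\Pi$ represented by a loop of length at most $b$ has nontrivial image in $\PSL_2(p)$.

For each pair $I$ of colours, the fundamental group $\Pi_I$ of the corresponding $K_{3,2}$ is freely generated by two loops $x,y$ of length $4$. Fix a nontrivial word in the second derived subgroup of the free group on two letters. If $b$ is a large enough absolute constant, then this word in $x,y$ and the powers $x, x^2, \ldots, x^{60}$ all have nontrivial image. By Dickson's classification \cite{Dic01}, a proper subgroup of $\PSL_2(p)$, for $p \ge 5$ prime, is metabelian or has order at most $60$. Thus every $\Pi_I$ maps onto $\PSL_2(p)$.

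Let $\Theta^0$ be the cover associated with the kernel of $\Pi \to \PSL_2(p)$. Each $\Pi_I$ acts transitively on the fibre, which gives (T2). A cycle of length less than $16$ would give a nontrivial element of bounded length in this normal subgroup, so (T1) also holds if $b$ is large enough. We choose $p$ so that the degree $D = |\PSL_2(p)|$ satisfies $72k^6 < D \le k^{O(1)}$.

{\em Step 2: double covers.} We go through the $3kD$ edges of $\Theta^0$, and for each of them we replace the current graph by a double cover. Property (T1) passes to covers, and we shall maintain (T2).

Let $e$ be the edge under consideration, and let $\Theta'$ be the current graph, of degree $d$ over $\Theta^0$. Say that two edges of $\Theta'$ are {\em close} if their hubs are at distance at most $6$ (possibly equal). The number of hubs within distance $6$ of a given hub is at most
$$
	1 + 3(k-1) + 6(k-1)^2 + 12(k-1)^3 \le 12k^3,
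$$
so each edge is close to at most $36k^3$ edges. No two of the $d$ lifts of $e$ are close, because $\Theta^0$ has girth at least $16$.

For each pair $I$, fix a spanning tree of $\Theta'_I$. This graph has $5dD$ vertices and $6dD$ edges, so more than $dD$ of its edges lie outside the tree. For each $I$ we reserve $k$ of these edges, in such a way that no two among the reserved edges and the lifts of $e$ are close. This can be done greedily, since at any time at most $36k^3(d+k^3) \le 72dk^6 < dD$ edges are forbidden.

Let $E$ consist of all the lifts of $e$, together with a uniformly random subset of the reserved edges. Form the double cover of $\Theta'$ with two sheets, numbered $0$ and $1$, in which exactly the edges of $E$ change sheets. The preimage of $\Theta'_I$ is disconnected only if every cycle of $\Theta'_I$ has an even number of edges in $E$. Consider the fundamental cycles of the $k$ edges reserved for $I$. Each contains exactly one of those $k$ edges, so all of them are even with probability $2^{-k}$. As $\binom{k}{2} < 2^k$, some choice of $E$ preserves (T2), and we fix such a choice.

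The final graph $\Theta$ has $m = 3D \cdot 2^{3kD}$ sites, and it remains to verify (T3). If no two sites of $U$ have a common neighbour, then any partition into two nonempty sets will do. Otherwise, let $s,s' \in U$ be distinct neighbours of a hub $a$, and let $e$ be the image in $\Theta^0$ of the edge $sa$. Consider the step which treated $e$, with its graph $\Theta'$ and its set $E$. The sheet numbers of that step pull back to a function $\sigma$ on the vertices of $\Theta$, which changes along an edge exactly when the edge lies above $E$. The edge $sa$ lies above $E$. The edge $s'a$ does not, because distinct edges of $E$ have distinct hubs. Hence $\sigma(s) \ne \sigma(s')$, and both sets $U_i := U \cap \sigma^{-1}(i)$ are nonempty.

A hub with neighbours in both $U_0$ and $U_1$ lies above the hub of an edge of $E$. If two such hubs have different images in $\Theta'$, then they are at distance at least $8$, since no two edges of $E$ are close. If they are distinct and have the same image, then they are at distance at least $16$, by the girth of $\Theta'$.
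\end{proof}

We fix this graph $\Theta$ from now on. It does not depend on the matroid.

\subsection{Gluing the templates}

Let $\chi : V \to \{1, \ldots, k\}$ be any map. Call a line {\em active} if $\chi$ is injective on it. In this subsection we assume that at least one line is active.

\begin{definition}
The complex $Z$ has three kinds of vertices: the sites $s$ of $\Theta$; the pairs $(a,v)$, where $v \in V$ and $a$ is a hub of colour $\chi(v)$; and the active lines $L$. Its other simplices are
\begin{enumerate}
	\item the edges $\{s,(a,v)\}$, where $s$ is adjacent to $a$ in $\Theta$;

	\item the triangles $\{s,(a,v),L\}$, where $s$ is adjacent to $a$ in $\Theta$ and $v \in L$, together with their edges.
\end{enumerate}
Each triangle is the hyperbolic triangle with angles $\pi/3$ at $s$, $\pi/2$ at $(a,v)$, and $\pi/8$ at $L$. All edges $\{s,(a,v)\}$ have the same length, whether or not they lie in a triangle.
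\end{definition}

The complex is connected, since every site is adjacent to every active line. Its links are as follows.
\begin{enumerate}
	\item The link of $s$ is the incidence graph between $V$ and the active lines, with edges of length $\pi/3$. It has girth at least $6$, because two lines share at most one element.

	\item The link of $(a,v)$ is the complete bipartite graph between the three neighbours of $a$ and the active lines through $v$, with edges of length $\pi/2$.

	\item The link of $L$ is $\Theta_{\chi(L)}$, with edges of length $\pi/8$. It has girth at least $16$.
\end{enumerate}
Thus $Z$ is negatively curved.

\begin{lemma} \label{lem:rf}
The group $\pi_1(Z)$ is residually finite.
\end{lemma}

\begin{proof}
For a nonempty set $U$ of sites, let $Z_U$ be the union of the closed simplices which contain a site of $U$. This subcomplex is connected and negatively curved, so $\pi_1(Z_U)$ is hyperbolic. We prove by induction on $|U|$ that $\pi_1(Z_U)$ is virtually special. The lemma follows, as $Z_U = Z$ when $U$ contains all the sites.

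If $|U| = 1$, then $Z_U$ is a cone and its fundamental group is trivial. Otherwise, partition $U$ as in (T3), and let $B$ be the set of hubs with neighbours in both $U_0$ and $U_1$. We have $Z_U = Z_{U_0} \cup Z_{U_1}$. No simplex contains two sites, so $Y := Z_{U_0} \cap Z_{U_1}$ is a graph. Its vertices are the active lines and the pairs $(a,v)$ with $a \in B$. Its edges are the $\{(a,v),L\}$ with $a \in B$ and $v \in L$.

The graph $Y$ is straight. Indeed, two of its edges at $(a,v)$ correspond to two lines, which are at distance $\pi$ in the link. Two of its edges at $L$ correspond to two hubs of $B$, which are at distance at least $8 \cdot \pi/8$ in the link.

By Proposition \ref{prop:cat}, the fundamental group of each component of $Y$ injects into $\pi_1(Z_{U_0})$ and into $\pi_1(Z_{U_1})$, and is quasiconvex in $\pi_1(Z_U)$. By van Kampen's theorem, $\pi_1(Z_U)$ is then the fundamental group of a graph of groups with vertex groups $\pi_1(Z_{U_0})$ and $\pi_1(Z_{U_1})$, and with one edge for each component of $Y$. Theorem \ref{th:wise} completes the induction.
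\end{proof}

A suitable finite cover of $Z$ now gives an approximate intersection model, in which the inactive lines receive almost nothing.

\begin{lemma} \label{lem:cover}
For every $\varepsilon>0$ there are an integer $N \ge 1$ and subspaces $W_v$ ($v \in V$) and $W_L$ ($L$ active) of $\F^{mN}$ such that
\begin{enumerate}
	\item \label{it:dim} $\dim W_v = mN/3$ and $\dim W_L = N$;

	\item \label{it:active} $W_u \cap W_v = W_L$ if $u$ and $v$ are distinct elements of an active line $L$;

	\item \label{it:inactive} $\dim(W_u \cap W_v) \le \varepsilon N$ if $u$ and $v$ are distinct elements of an inactive line;

	\item \label{it:lines} $\dim(W_L \cap W_{L'}) \le \varepsilon N$ if $L$ and $L'$ are distinct active lines with a common element.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R \ge 4m/\varepsilon$. Only finitely many closed edge paths of $Z$ have at most $R$ edges. By Lemma \ref{lem:rf}, some normal subgroup of finite index $N$ in $\pi_1(Z)$ avoids all the nontrivial conjugacy classes that they represent. Let $\hat Z$ be the associated cover. By Proposition \ref{prop:cat}, a non-backtracking closed path of positive length in a straight graph is not null-homotopic in $Z$. Consequently,
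\begin{equation} \label{eq:long}
	\mbox{every cycle in the preimage of a straight graph has more than $R$ edges.}
\end{equation}

Let $\Omega$ be the set of the $mN$ vertices of $\hat Z$ above the sites. We work in the space $\F^\Omega$. For a subcomplex $K$ of $Z$ which contains all the sites, let $W(K)$ be the space of functions on $\Omega$ which take equal values on any two elements in the same component of the preimage of $K$. Clearly $W(K \cup K') = W(K) \cap W(K')$. Let $\Gamma_v$ be the graph formed by the edges $\{s,(a,v)\}$ for a given $v$, and let $K_L$ be the union of the closed triangles containing $L$. We set
$$
	W_v := W(\Gamma_v), \qquad W_L := W(K_L).
$$

\ref{it:dim}. Each component of $\Gamma_v$ is a star with three sites, so $\dim W_v = mN/3$. The complex $K_L$ is a cone, so its preimage consists of $N$ disjoint copies of it, and $\dim W_L = N$.

\ref{it:active}. The graph $\Gamma_u \cup \Gamma_v$ is a copy of $\Theta_{\{\chi(u),\chi(v)\}}$ inside $K_L$. It is connected by (T2) and contains all the sites. Its preimage therefore induces the same partition of $\Omega$ as the preimage of $K_L$.

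\ref{it:inactive}. In this case $\Gamma_u \cup \Gamma_v$ is straight. At a site, its two edges are at distance at least $4\pi/3$, because no active line contains both $u$ and $v$. At any other vertex, its edges are at distance $\pi$ or infinity. The preimage of $\Gamma_u \cup \Gamma_v$ is a finite graph of minimum degree $2$, so each of its components contains a cycle. By \eqref{eq:long}, each component contains more than $R/2$ elements of $\Omega$. Hence there are at most $2mN/R \le \varepsilon N$ components.

\ref{it:lines}. Let $v \in L \cap L'$. There are two hubs $a,a'$ of colour $\chi(v)$ at distance $8$ in $\Theta$. To find them, take a pair $I$ of colours containing $\chi(v)$, and follow a non-backtracking path of length $8$ in $\Theta_I$ from a hub of colour $\chi(v)$. The colours of its hubs alternate, and it is a shortest path by (T1). The $4$-cycle
$$
	L, \quad (a,v), \quad L', \quad (a',v)
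$$
is then straight. By \eqref{eq:long}, its preimage is a disjoint union of at most $4N/R \le \varepsilon N$ cycles, and every lift of $L$ lies on one of them.

A function in $W_L \cap W_{L'}$ takes a single value on each lift of $K_L$ and on each lift of $K_{L'}$. If the apexes of two such cones have a common neighbour on one of the cycles, then both cones contain the three elements of $\Omega$ adjacent to that neighbour, so their values agree. Since the lifts of $K_L$ cover $\Omega$, the function is determined by one value for each cycle.
\end{proof}

\subsection{Proof of Theorem \ref{th:gap}}

It remains to remove the errors, and to add up over all colourings so that every line is often active.

Set $\varepsilon := 1/(4n^4)$, and apply Lemma \ref{lem:cover} to each colouring $\chi$ which has an active line. Taking direct sums of copies, we may replace $N$ by any of its multiples. We may thus assume that $N$ is the same for all these colourings.

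Fix such a $\chi$. There are at most $2n^4$ intersections of the kinds considered in Properties \ref{it:inactive} and \ref{it:lines}, so their sum has dimension at most $N/2$. Let $T$ be a complement of this sum in $\F^{mN}$, and define
$$
	W_v^\chi := W_v \cap T, \qquad
	W_L^\chi := \begin{cases}
	W_L \cap T & \mbox{if $L$ is active},\\
	0 & \mbox{otherwise}.
	\end{cases}
$$
All the intersections in Properties \ref{it:inactive} and \ref{it:lines} meet $T$ trivially, so these spaces form an intersection model of $\cl$. We have $\dim W_v^\chi \le mN/3$ for all $v$, and $\dim W_L^\chi \ge N/2$ for all active $L$. For a colouring with no active line, we use the zero model.

Now take the direct sum of the models of all $k^n$ colourings. A line has at most $k$ elements, so it is active for at least a proportion $k!/k^k$ of the colourings. Lemma \ref{lem:model} applies with
$$
	w = k^n \, \frac{mN}{3}, \qquad \ell = k^n \, \frac{k!}{k^k} \, \frac{N}{2},
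$$
and gives an $\F$-linear coding function of entropy at least
$$
	2 + \frac{3 \, k!}{2 \, m \, k^k}.
$$
Since $m$ only depends on $k$ and $m \le 2^{k^{O(1)}}$, the theorem follows. \hfill$\Box$

\section{Set systems with three intersection sizes} \label{sec:sets}

For $n > k \ge 3$, let $M_{n,k}(x)$ be the largest size of a family of $n$-subsets of an $x$-set in which any two distinct members share $0$, $1$ or $k$ elements. We consider its growth as $x \to \infty$, with implied constants depending on $n$. The upper bound below is known, and follows from the work of F\"uredi \cite{Fur83}. The new point is that the exponent in the lower bound does not depend on $n$.

\begin{theorem} \label{th:sets}
Let $n > k \ge 3$. If a Steiner system $S(2,k,n)$ exists, then $M_{n,k}(x) = \Omega(x^{2+c_k})$. Otherwise, $M_{n,k}(x) = O(x^2)$.
\end{theorem}

\begin{proof}
Suppose that the Steiner system exists. Let $f$ be a linear coding function for its matroid, over an alphabet $A$, with entropy $h \ge 2+c_k$. To each $y \in A^3$ we associate the set of the $n$ pairs $(v,P)$, where $v \in V$ and $P$ is the part of $f_v$ containing $y$. We obtain $|A|^h$ distinct sets on a ground set of size at most $n|A|$. The elements $v$ on which two distinct sets agree form a closed set other than $V$, so there are $0$, $1$ or $k$ of them. The direct sum of $j$ copies of $f$ is a coding function over $A^j$ with the same entropy. Hence $M_{n,k}(n|A|^j) \ge |A|^{jh}$ for all $j \ge 1$, and the first claim follows by monotonicity in $x$.

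By F\"uredi's theorem (see \cite[Theorem 1.1 and Observation 1.1]{KT26}), $M_{n,k}(x) = O(x^r)$, where $r$ is the largest rank of a closure operator on $n$ elements whose proper closed sets all have size $0$, $1$ or $k$. If such an operator has rank at least $3$, then the closure of every pair has size $k$. Two distinct such closures meet in a smaller closed set, hence in at most one element. They therefore form an $S(2,k,n)$.
\end{proof}

For instance, there is an absolute constant $c_3>0$ such that $M_{n,3}(x) = \Omega(x^{2+c_3})$ for every $n>3$ congruent to $1$ or $3$ modulo $6$, whereas $M_{n,3}(x) = O(x^2)$ for every other $n>3$.

\section{Matroids with long lines} \label{sec:long}

We finally show that Theorem \ref{th:gap} is false without a bound on the size of the lines, over every finite field. The examples are obtained by removing one point from each line of a projective plane.

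Let $p$ be a prime and $q = p^s \ge 3$, and let $V$ be the set of the $n = q^2+q+1$ points of the plane $\mathrm{PG}(2,q)$. Its incidence graph is regular and bipartite, so there is a bijection $L \mapsto v_L$ from lines to points with $v_L \in L$. Let $\cl_q$ be the simple matroid of rank $3$ on $V$ whose lines are the sets $L \setminus \{v_L\}$, together with the pairs contained in none of these sets. Its lines have at most $q$ points.

\begin{theorem} \label{th:long}
For every finite field $\F$ of characteristic $p$ and every $q = p^s \ge 3$,
$$
	2 < H_\F(\cl_q) \le 2 + 6 \left( \frac{p+1}{2p} \right)^s.
$$
In particular, the values of $H_\F$ on matroids of rank $3$ accumulate at $2$ from above.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{th:gap}. The upper bound is a rank argument in the spirit of Haemers \cite{Hae79}. It uses the fact that the incidence matrix of $\mathrm{PG}(2,q)$ has rank $\rho = \binom{p+1}{2}^s + 1$ in characteristic $p$ \cite{GM66}.

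Consider an $\F$-linear coding function of entropy $h$ over $A = \F^a$. Let $X_v$ be the space of linear forms on $A^3$ which are constant on the parts of $f_v$. For each line $L$ of the plane, set
$$
	X_L := \sum_{v \in L \setminus \{v_L\}} X_v, \qquad \mbox{and let} \qquad X := \sum_{v \in V} X_v.
$$
Then $\dim X_v \le a$ and $\dim X = ha$. Since $L \setminus \{v_L\}$ is the closure of a pair, $\dim X_L \le 2a$. Since $\cl_q(L) = V$, we have $X_L + X_{v_L} = X$.

The linear map
$$
	\bigoplus_{v \in V} X \longrightarrow \bigoplus_L X, \qquad (x_v)_v \longmapsto \Big( \sum_{v \in L} x_v \Big)_L
$$
is the tensor product of the incidence matrix with the identity of $X$, so it has rank $\rho h a$. Restrict it to $\bigoplus_v X_v$, and compose it with the projection onto $\bigoplus_L X/X_L$. The result is the map $(x_v)_v \mapsto (x_{v_L} + X_L)_L$, which is surjective because the points $v_L$ are distinct. Therefore $n(h-2)a \le \rho h a \le 3\rho a$, and
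$$
	h - 2 \le \frac{3\rho}{n} \le \frac{6 \binom{p+1}{2}^s}{p^{2s}} = 6 \left( \frac{p+1}{2p} \right)^s.
$$
\end{proof}

Taking $p=2$, we see that the best constant in Theorem \ref{th:gap} lies between $2^{-k^{O(1)}}$ and $O(k^{-\log_2(4/3)})$. Theorem \ref{th:long} only concerns linear coding functions in characteristic $p$. We do not know whether the unrestricted entropy $H$ has a gap above $2$ on the class of all matroids.

\end{document}
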